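# Order-optimal noise margins for learning under-excited power grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, how much measurement noise can be tolerated when a grid's topology is learned from the exact covariance of its measured phase angles under DC power flow. The setting is that of Deka, Doddi, Misra and Salapaka: injections are uncorrelated, zero-injection nodes are internal and non-adjacent, and short loops are restricted. The learner is given a bound on the noise level. Let $s$ bound the ratio of weighted degree to smallest susceptance, and let $\kappa$ bound the ratio of non-zero injection variances. The known guarantee requires a signal-to-noise ratio (SNR) of order at least $s^4$. We prove that, for large $s$, the critical SNR is $\Theta(s)$ for radial grids and $\Theta(\kappa s)$ for loopy grids with any fixed minimum loop size of at least four. The upper bounds come from a polynomial-time algorithm. The loopy lower bound comes from clusters of weakly excited nodes that form rigid frameworks and hide a line. The lower bounds allow noise to be correlated across meters, as the original model does. For large $\kappa$, a six-node example attains the order $\kappa s$ with independent meter noise.

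**Index Terms:** Topology learning, zero-injection nodes, measurement noise, lower bounds, infinitesimal rigidity.

## I. Introduction

The operating topology of a power grid is often not monitored directly and has to be inferred from nodal voltages. When every node has a fluctuating injection, radial grids can be recovered from variances of voltage differences [2] or from signs in the inverse voltage covariance [3]. The sign test extends to loopy grids without triangles, and [4] gives a noise level that it tolerates. A survey is given in [5]. Finite-sample guarantees are proved in [6] for noiseless measurements and a known, non-singular injection covariance. Unknown noise is studied in [7] for tree-structured Gaussian graphical models, a family that does not contain voltage distributions in general.

Real grids also have nodes without injection, which make the voltage covariance singular. Deka, Doddi, Misra and Salapaka [1] gave a learning algorithm for this *under-excited* regime. Their Theorem 8 guarantees recovery when

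$$
\mathrm{SNR}\ \ge\ \max\Big\{2(1+s^2+s^4),\ \ 16\sqrt2\,s^2,\ \ \frac{d_{\max}}{\beta_{\min}^2\,\sigma}\Big\}. \tag{1}
$$

Here $\beta_{\min}$ is the smallest susceptance, and $s$ bounds the weighted degrees in units of $\beta_{\min}$. Further, $d_{\max}$ is the largest injection variance, and $\sigma$ is the least eigenvalue of the phase covariance at excited nodes. A single very short or very long line makes $s$ large, so the exponent of $s$ matters. We know of no later improvement of (1), and of no corresponding lower bound. The goal of this article is to find the SNR that the problem actually requires.

### A. Contribution

We keep the DC model, the three assumptions, the noise model and the infinite-sample limit of [1]. Like the algorithm in [1], our learner receives bounds on system parameters, including the noise level. Let $\kappa$ bound the ratio of non-zero injection variances. We prove the following bounds on the critical SNR, for all $\kappa\ge1$ and independently of the number of nodes.

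| Grids | Lower bound | Upper bound |
|---|---|---|
| Radial, $s\ge3$ | $(s-2)/100$ | $3s$ |
| No loop shorter than $g$, where $4\le g<\infty$ and $s\ge s_g$ | $c_g\,\kappa s$ | $3\kappa s$ |

The positive constants $c_g,s_g$ depend only on $g$. For radial grids known to be fully excited, any SNR above $2$ suffices. Thus the exponent of $s$ drops from four to one and can drop no further. In radial grids the factor $s$ is caused entirely by zero-injection nodes. The factor $\kappa$ is caused by loops, and no fixed lower bound on loop size removes it.

The lower bounds apply to every estimator. In general they use noise that is correlated across meters. For large $\kappa$ and $s$, the order $\kappa s$ is also needed with independent meters when loops of size four are allowed.

The upper bounds follow the steps of [1] with different statistics. We replace least squares by the residual of the normal equations, an idea from the Dantzig and matrix uncertainty selectors [8], [9]. We threshold partial correlations, the normalization used in [10]. For radial grids we combine an inequality from [2] with a relative neighborhood test [11].

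The main new construction is the loopy lower bound. It uses the infinitesimal rigidity of a barycentric embedding [12] of the grid. Rigidity matrices also appear in [13], for the different purpose of counting the voltage and current snapshots that determine admittances.

Section II defines the critical SNR. Sections III and IV prove the upper bounds, and Section V proves the lower bounds. Section VI concludes.

## II. Preliminaries

### A. Notation and power flow

A grid is a connected simple graph on nodes $0,1,\dots,N$. Each line $(ij)$ has susceptance $\beta_{ij}>0$, and we put $\beta_{ij}=0$ for other pairs. Node $0$ is the reference, with $\theta_0=0$. Degrees and loops are counted in the full graph.

Let $H$ be the weighted Laplacian with row and column $0$ deleted, and let $h_i=H_{ii}$. Injections and phase angles satisfy $p=H\theta$. The non-reference nodes split into zero-injection nodes $\mathcal U$ and excited nodes $\mathcal U_c$. The grid is *fully excited* if $\mathcal U=\emptyset$. Unmarked norms are Euclidean or spectral.

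The following are the assumptions of [1].

**Assumption 1.** Injections at excited nodes are uncorrelated, with mean zero and variances $d_i>0$.

**Assumption 2.** Every node of $\mathcal U$ has degree at least two, and no two of them are adjacent.

**Assumption 3.** There is no loop of size three. No loop of size four meets $\mathcal U$, and no loop of size five has two nodes in $\mathcal U$.

Let $\Sigma$ be the covariance of $\theta$, and let $\Sigma_c$ be its block on $\mathcal U_c$. Define

$$
\sigma=\lambda_{\min}(\Sigma_c),\qquad s_{id}=\max_{i\ge1}h_i/\beta_{\min}.
$$

For $4\le g\le\infty$, the class $\mathcal C_g(s,\kappa)$ consists of all grids that satisfy Assumptions 1–3, have no loop shorter than $g$, and obey $s_{id}\le s$ and $d_{\max}/d_{\min}\le\kappa$. Here $d_{\max}$ and $d_{\min}$ range over excited nodes. The class $\mathcal C_4$ is the whole setting of [1], and $\mathcal C_\infty$ is its radial part.

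### B. Recovery under noise

The measurements are $\theta+n$, where $n$ is independent of $\theta$ and has mean zero and unknown covariance $\Sigma_n$. The learner sees $\tilde\Sigma=\Sigma+\Sigma_n$, and $\mathrm{SNR}=\sigma/\|\Sigma_n\|$. As in [1], the *topology* to be recovered is the set of lines between non-reference nodes.

A class is *learnable at $R$* if some function of $(\tilde\Sigma,\nu)$ returns the topology of every grid in the class whenever

$$
0\preceq\Sigma_n\preceq\nu I,\qquad \sigma\ge R\nu>0 .
$$

The *critical SNR*, written $\mathrm{SNR}^*$, is the infimum of such $R$. Supplying $\nu$ asks for no more than [1] does: its first threshold uses $\sigma$, and one may take $\nu=\sigma/R$.

Two grids on the same nodes are *confusable at $R$* if their topologies differ and

$$
\|\Sigma-\Sigma'\|\le\min(\sigma,\sigma')/R .
$$

**Lemma 1.** *A class containing a pair confusable at $R$ has $\mathrm{SNR}^*\ge R$. If $\Sigma-\Sigma'$ is diagonal, this remains true when $\Sigma_n$ is known to be diagonal.*

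*Proof.* Let $\nu=\min(\sigma,\sigma')/R$. Split $\Sigma-\Sigma'=E_+-E_-$ into its positive and negative parts. Then $0\preceq E_\pm\preceq\nu I$ and $\Sigma+E_-=\Sigma'+E_+$. So the two grids can give the learner the same input. If $\Sigma-\Sigma'$ is diagonal, so are $E_\pm$. ∎

**Note:** Adding a small multiple of $I$ to both $E_\pm$ makes the noise positive definite without changing the infimum. With Gaussian injections and noise, the two grids produce identically distributed measurements, so no number of samples separates them.

All our tests use the centered matrix

$$
\hat\Sigma=\tilde\Sigma-\tfrac{\nu}{2}I,\qquad\text{which satisfies}\quad\|\hat\Sigma-\Sigma\|\le\nu/2. \tag{2}
$$

## III. Locating zero-injection nodes and their neighbors

The conservation law at a node $i$ suggests the constraint set used in [1]:

$$
Y_i=\{y\in\mathbb R^N:\ y_i=1,\ \ y_j\le0\ \ \forall j\ne i,\ \ \mathbf 1^Ty\ge0\}.
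$$

Every $y\in Y_i$ has $\sum_{j\neq i}|y_j|\le1$, and hence $\|y\|\le\sqrt2$. The cost in [1] is $y^T\tilde\Sigma y$, which is quadratic in the violation of the conservation law. We use a cost that is linear in it.

**Residual regression:**

$$
\gamma_i=\min_{y\in Y_i}\|\hat\Sigma y\|. \tag{3}
$$

**Constrained residual regression**, for $u\in\mathcal U$:

$$
\hat y^u\in\arg\min\big\{\|\hat\Sigma y\|:\ y\in Y_u,\ \ y_v=0\ \ \forall v\in\mathcal U\setminus\{u\}\big\}. \tag{4}
$$

**Theorem 1.** *Let Assumptions 1 and 2 hold, with $s_{id}\le s$ and $\sigma\ge3s\nu$. Then $i\in\mathcal U$ if and only if $\gamma_i\le\nu$. For $u\in\mathcal U$ and $j\in\mathcal U_c$, the line $(uj)$ exists if and only if $-\hat y^u_j\ge1/(2s)$.*

*Proof.* For $u\in\mathcal U$ and $j\in\mathcal U_c$, put $P_{uj}=\beta_{uj}/h_u$. By Assumption 2, $\theta_u=\sum_jP_{uj}\theta_j$. Since $u$ has at least two lines,

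$$
P_{uj}\in\{0\}\cup[1/s,\ 1-1/s]. \tag{5}
$$

Let $\Phi$ be the $N\times|\mathcal U_c|$ matrix that equals $P$ on the rows $\mathcal U$ and the identity on the rows $\mathcal U_c$. Then $\Sigma=\Phi\Sigma_c\Phi^T$. The entries of $\Sigma y$ on $\mathcal U_c$ form the vector $\Sigma_c\Phi^Ty$, so

$$
\|\Sigma y\|\ge\sigma\|\Phi^Ty\|. \tag{6}
$$

Let $u\in\mathcal U$. The vector $y=He_u/h_u$ is feasible for (3) and (4), and $\Phi^Ty=0$. By (2), both minima are at most $\nu/\sqrt2$.

Let $i\in\mathcal U_c$ and $y\in Y_i$. By (5),

$$
(\Phi^Ty)_i=1-\sum_{u\in\mathcal U}|y_u|P_{ui}\ \ge\ 1/s .
$$

Then (2) and (6) give $\gamma_i\ge\sigma/s-\nu/\sqrt2>\nu$. This proves the first claim.

For the second claim, $\|\Sigma\hat y^u\|\le\|\hat\Sigma\hat y^u\|+\nu/\sqrt2\le\sqrt2\,\nu$. Also $(\Phi^T\hat y^u)_j=P_{uj}+\hat y^u_j$. Therefore (6) gives

$$
|P_{uj}+\hat y^u_j|\le\frac{\sqrt2\,\nu}{\sigma}\le\frac{\sqrt2}{3s}<\frac1{2s}.
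$$

The claim follows from (5). ∎

## IV. Recovering lines between excited nodes

Two excited nodes with a common neighbor in $\mathcal U$ are not adjacent, because there are no triangles. We call every other pair of excited nodes a *candidate*. Theorem 1 identifies the candidates, and it remains to decide which of them are lines.

### A. Loopy grids

Let $K=\Sigma_c^{-1}$, and define the partial correlations $\rho_{ij}=-K_{ij}/\sqrt{K_{ii}K_{jj}}$. Define $\hat\rho_{ij}$ in the same way from the inverse of $\hat\Sigma_c$, the block of $\hat\Sigma$ on $\mathcal U_c$. The signs in the next lemma are those of [1, Theorem 6]. What we need is the size of the gap.

**Lemma 2.** *Let $i,j$ be a candidate pair in a grid of $\mathcal C_4(s,\kappa)$. If $(ij)$ is not a line, then $\rho_{ij}\le0$. If it is a line, then*

$$
\rho_{ij}\ge\max\Big\{\frac1{\kappa s},\ \frac{2\beta_{\min}^2\sigma}{d_{\max}}\Big\}.
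$$

*Proof.* Let $\Lambda$ be the Schur complement of $H$ onto $\mathcal U_c$, that is, the Kron-reduced Laplacian. Put $\lambda_i=\Lambda_{ii}$. Then $K=\Lambda\,\mathrm{diag}(d)^{-1}\Lambda$, and for $k\ne i$,

$$
\Lambda_{ik}=-\beta_{ik}-\sum_{u\in\mathcal U}\beta_{ui}\beta_{uk}/h_u\le0 .
$$

The row sums $\Lambda\mathbf 1=\Phi^TH\mathbf 1$ are non-negative. Hence

$$
\sum_{k\ne i}|\Lambda_{ik}|\le\lambda_i\le h_i\le s\beta_{\min}. \tag{7}
$$

For a candidate pair, $\Lambda_{ij}=-\beta_{ij}$, and so

$$
K_{ij}=-\beta_{ij}\Big(\frac{\lambda_i}{d_i}+\frac{\lambda_j}{d_j}\Big)+\sum_{k\ne i,j}\frac{\Lambda_{ik}\Lambda_{kj}}{d_k}. \tag{8}
$$

If $(ij)$ is not a line, (8) is non-negative.

Suppose $(ij)$ is a line. A non-zero term of the sum joins $k$ to each of $i$ and $j$, either directly or through one node of $\mathcal U$. The same node of $\mathcal U$ cannot serve both, since $i,j$ is a candidate pair. Together with $(ij)$, we would obtain one of the three loops excluded by Assumption 3. So the sum vanishes.

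By (7), $K_{ii}\le2\lambda_i^2/d_{\min}$. Therefore

$$
\rho_{ij}\ge\frac{\beta_{\min}(\lambda_i+\lambda_j)}{d_{\max}}\cdot\frac{d_{\min}}{2\lambda_i\lambda_j}
\ge\frac{\beta_{\min}}{2\kappa}\Big(\frac1{\lambda_i}+\frac1{\lambda_j}\Big)\ge\frac1{\kappa s}.
$$

The other bound follows from (8), using $\lambda_i,\lambda_j\ge\beta_{ij}$ and $K_{ii},K_{jj}\le1/\sigma$. ∎

**Theorem 2.** *Let Assumptions 1–3 hold. Suppose $\rho\in(0,1]$ satisfies $\rho_{ij}\ge\rho$ for every line between excited nodes, and $\sigma\ge2\nu/\rho$. Then a candidate pair is a line if and only if $\hat\rho_{ij}\ge\rho/2$.*

*Proof.* Put $\epsilon=\nu/(2\sigma)\le\rho/4$. By (2), $(1-\epsilon)\Sigma_c\preceq\hat\Sigma_c\preceq(1+\epsilon)\Sigma_c$. Thus $\bar K=(1-\epsilon^2)\hat\Sigma_c^{-1}$ satisfies $-\epsilon K\preceq\bar K-K\preceq\epsilon K$. It follows that

$$
|\bar K_{ij}-K_{ij}|\le\epsilon\sqrt{K_{ii}K_{jj}}\qquad\text{for all } i,j .
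$$

Scaling does not change partial correlations, so we may compute $\hat\rho_{ij}$ from $\bar K$. A line has $\hat\rho_{ij}\ge(\rho-\epsilon)/(1+\epsilon)\ge3\rho/5$. By Lemma 2, any other candidate has $\hat\rho_{ij}\le\epsilon/(1-\epsilon)\le\rho/3$. ∎

### B. Radial grids

In a radial grid the factor $\kappa$ can be avoided. For $a,b\in\mathcal U_c\cup\{0\}$, let $V_{ab}=\mathbb E(\theta_a-\theta_b)^2$. Let $\hat V_{ab}$ be the same quadratic form evaluated on $\hat\Sigma$, with $\theta_0=0$.

**Theorem 3.** *Consider a radial grid under Assumptions 1 and 2, with $\sigma>2\nu$. A candidate pair $i,j$ is a line if and only if*

$$
\hat V_{ij}<\max(\hat V_{ik},\hat V_{kj})\qquad\forall k\in(\mathcal U_c\cup\{0\})\setminus\{i,j\}. \tag{9}
$$

*Proof.* We first show that if $b$ is an interior node of the path from $a$ to $c$, then

$$
V_{ac}\ge V_{ab}+V_{bc}. \tag{10}
$$

This is essentially [2, Lemmas 1 and 2]. A unit injection at a node flows along that node's path to the reference. This path meets the path from $a$ to $c$ in at most one segment, so the resulting phase is monotone from $a$ to $c$. Each injection therefore contributes non-negatively to $\mathbb E[(\theta_a-\theta_b)(\theta_b-\theta_c)]$, which proves (10).

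For distinct $a,b\in\mathcal U_c\cup\{0\}$ we have $V_{ab}\ge\sigma$, and (2) gives $|\hat V_{ab}-V_{ab}|\le\nu$.

Suppose $(ij)$ is a line. For any other $k$, either $i$ lies between $k$ and $j$, or $j$ lies between $i$ and $k$. By (10), $\max(V_{ik},V_{kj})\ge V_{ij}+\sigma$, so (9) holds.

Suppose the candidate pair is not a line. The path joining it has an interior node $k\notin\mathcal U$, since nodes of $\mathcal U$ are non-adjacent and none is a common neighbor of $i$ and $j$. By (10), $V_{ij}\ge\max(V_{ik},V_{kj})+\sigma$, so (9) fails. ∎

**Algorithm 1.** The input is $\tilde\Sigma,\nu,s$ and, for loopy grids, $\rho$.

1. Form $\hat\Sigma$, solve (3) at every node, and set $\mathcal U=\{i:\gamma_i\le\nu\}$.
2. Solve (4) at every $u\in\mathcal U$. Output each $(uj)$ with $j\in\mathcal U_c$ and $-\hat y^u_j\ge1/(2s)$.
3. Output each candidate with $\hat\rho_{ij}\ge\rho/2$. If the grid is known to be radial, use test (9) instead.

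**Computational complexity:** The algorithm solves at most $2N$ convex quadratic programs in $N$ variables and performs $O(N^3)$ further operations.

Taking $\rho=1/(\kappa s)$ and combining Theorems 1–3 with Lemma 2 gives the upper bounds. Steps 1 and 2 are skipped if the grid is known to be fully excited.

**Theorem 4.** *Algorithm 1 learns $\mathcal C_4(s,\kappa)$ at $R=3\kappa s$ and $\mathcal C_\infty(s,\kappa)$ at $R=3s$. It learns fully excited radial grids under Assumption 1 at every $R>2$.*

**Note:** The improvement also holds grid by grid. With $\nu=\|\Sigma_n\|$ and $\rho=\min(1,\,2\beta_{\min}^2\sigma/d_{\max})$, condition (1) implies the hypotheses of Theorems 1 and 2.

## V. Lower bounds on the critical SNR

### A. Radial grids

**Theorem 5.** *For $s\ge3$ and $\kappa\ge1$, we have $\mathrm{SNR}^*(\mathcal C_\infty(s,\kappa))\ge(s-2)/100$. This holds even if $\mathcal U$ is known.*

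*Proof.* Let $r=1/(s-2)\le1$. Take nodes $0,1,2,3$, with $\mathcal U=\{1\}$ and $d_2=d_3=1$. Both grids have $\beta_{01}=1$ and $\beta_{12}=1/r$. The first is a star, with $\beta_{13}=1$. The second is a path, with $\beta_{23}=1$. Both lie in $\mathcal C_\infty(s,1)$.

Their covariances are $TT^T$ and $T'T'^T$, where

$$
T=\begin{bmatrix}1&1\\1+r&1\\1&2\end{bmatrix},\qquad
T'=\begin{bmatrix}1&1\\1+r&1+r\\1+r&2+r\end{bmatrix}.
$$

Using Frobenius norms,

$$
\|\Sigma-\Sigma'\|\le\|T-T'\|\,(\|T\|+\|T'\|)\le\sqrt3\,r\,(\sqrt{12}+\sqrt{23})<14.4\,r .
$$

The last two rows of each of $T$ and $T'$ form a symmetric matrix $\succeq\left[\begin{smallmatrix}1&1\\1&2\end{smallmatrix}\right]$. Hence $\sigma,\sigma'\ge\big((3-\sqrt5)/2\big)^2>0.145$. The grids are confusable at $(s-2)/100$, and Lemma 1 applies. ∎

**Need for a new cost:** A sharper analysis of least squares could not give Theorem 1. Let $s\ge4$. In the path above, split the line $(23)$ into two lines of susceptance $2$ by a zero-injection node $4$. Put noise of variance $3r^2$ on node $4$ alone, so that the SNR exceeds $(s-2)^2/21$.

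The least-squares cost of node $4$ is at least $3r^2$. The cost of the excited node $2$ is at most $\mathbb E(\theta_2-\theta_1)^2=2r^2$. So no threshold makes the first step of [1] correct at this SNR.

### B. Loopy grids

**Theorem 6.** *Each family below contains a pair confusable at $c\,\kappa s$, for all $s\ge s_0$. The constants $c,s_0,\kappa_0>0$ depend only on the family.*

*(a) For $\kappa\ge\kappa_0$: fully excited six-node grids in $\mathcal C_4(s,\kappa)$. The two covariances differ by a diagonal matrix.*

*(b) For $\kappa\ge1$: planar eleven-node grids in $\mathcal C_6(s,\kappa)$, with maximum degree three and six zero-injection nodes.*

*(c) For $\kappa\ge1$ and any fixed finite $g\ge4$: fully excited grids in $\mathcal C_g(s,\kappa)$, with maximum degree at most seven.*

*In particular, there are $c_g,s_g>0$ such that $\mathrm{SNR}^*(\mathcal C_g(s,\kappa))\ge c_g\kappa s$ for all $s\ge s_g$ and $\kappa\ge1$.*

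All three pairs come from one mechanism. Nodes $1$ and $2$ have injection variances of order one, and all other nodes have variances of order $\delta=4/\kappa$. Then $\sigma$ is of order $\delta$. We insert a line $(12)$ of susceptance $t$, of order $1/s$.

Adjusting a few parameters cancels the effect of this line on the covariance at order $t$. The remaining effect, of order $t\delta$, would reveal the line at an SNR of order $s$. We show that a rigidity condition lets us cancel this effect as well, leaving only $O(t\delta^2)$.

A *template* is a connected weighted graph on $\{0,1,2\}\cup\mathcal W$. It contains the line $(01)$, does not contain $(12)$, and has a path from $1$ to $2$ that avoids $0$. Place its nodes in the plane by

$$
q_0=(0,0),\quad q_1=(1,0),\quad q_2=(0,1),\qquad
\sum_v\beta_{wv}(q_w-q_v)=0\quad\forall w\in\mathcal W. \tag{11}
$$

The template is *rigid* if the following system for vectors $m_v\in\mathbb R^2$ has only the zero solution:

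$$
m_0=m_1=m_2=0,\qquad (m_v-m_w)\cdot(q_v-q_w)=0\quad\text{for every line }(vw). \tag{12}
$$

This is infinitesimal rigidity with three pinned nodes. Let $A_0$ be the block of the template's Laplacian on $\mathcal W$.

**Lemma 3.** *For each rigid template there are $c,s_0,\kappa_0>0$ with the following property. For all $s\ge s_0$ and $\kappa\ge1$, there are two fully excited grids under Assumption 1, with $s_{id}\le s$ and $d_{\max}/d_{\min}\le\kappa$, that are confusable at $c\kappa s$. One has exactly the lines of the template, and the other has $(12)$ in addition.*

*Suppose also that*

$$
\{Z+A_0^{-1}\Gamma A_0^{-1}:\ Z,\Gamma\text{ diagonal}\}\ \text{ contains every symmetric matrix on }\mathcal W. \tag{13}
$$

*Then, for $\kappa\ge\kappa_0$, the two covariances can be made to differ by a diagonal matrix.*

**Lemma 4.** *For every finite $g\ge4$ there is a rigid template which, after $(12)$ is added, has maximum degree at most seven and no loop shorter than $g$.*

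The two lemmas are proved in Appendices A and B.

*Proof of Theorem 6.* (a) Take the complete bipartite graph with sides $\{0,2,3\}$ and $\{1,4,5\}$, and delete $(12)$. Set $\beta_{04}=\beta_{25}=2$, and give every other line susceptance $1$. In the node order $4,3,5$,

$$
A_0=\begin{bmatrix}4&-1&0\\-1&3&-1\\0&-1&4\end{bmatrix},\qquad
40A_0^{-1}=\begin{bmatrix}11&4&1\\4&16&4\\1&4&11\end{bmatrix}.
$$

Solving (11) gives $40q_4=(4,13)$, $40q_3=(16,12)$ and $40q_5=(4,23)$.

Nodes $4$ and $5$ are each joined to $0$ and $2$, and neither is collinear with $q_0,q_2$. So (12) forces $m_4=m_5=0$. Node $3$ is joined to $4$ and $5$ and is not collinear with them, so $m_3=0$. The template is rigid.

For the three columns $a$ of $40A_0^{-1}$, the entries of $aa^T$ above the diagonal are

$$
(44,11,4),\qquad(64,16,64),\qquad(4,11,44).
$$

These vectors have determinant $-25600$, so (13) holds. Both grids given by Lemma 3 are bipartite and fully excited, so they satisfy Assumptions 2 and 3.

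(b) Take $\mathcal W=\{3,4\}$ and the unit lines $(01),(03),(04),(13),(24),(34)$. Then $q_3=(3/8,1/8)$ and $q_4=(1/8,3/8)$. The lines from $3$ to $0,1$ force $m_3=0$, and the lines from $4$ to $0,2$ force $m_4=0$. Apply Lemma 3 with $s/4$ in place of $s$.

In both resulting grids, split each of these six lines by a zero-injection node into two lines of twice the susceptance. The new grids are planar, have maximum degree three, and have no loop shorter than six. They satisfy Assumptions 1–3.

Splitting leaves the covariance at the old nodes unchanged, and it multiplies $s_{id}$ by at most four. The phase at each new node is the average of the phases at its two neighbors. So both grids have the same matrix $\Phi$, with $\|\Phi\|^2\le1+6/2=4$. The covariance difference therefore grows by a factor of at most four.

(c) Combine Lemmas 3 and 4. The final claim follows from Lemma 1. ∎

## VI. Conclusion

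Under the assumptions of [1], with a known noise bound and large $s$, the critical SNR is of order $s$ for radial grids. It is of order $\kappa s$ for loopy grids with any fixed minimum loop size. Algorithm 1 attains both orders. The loopy examples also explain why weak excitation is costly. With the other variances of order one, injections of variance $\delta$ can conceal a line behind noise of variance $O(\delta^2/s)$.

Two cases remain open. In our loopy examples the reference has three lines, and we do not know whether $\kappa$ is needed when it has only one. With independent meter noise, we have proved the lower bound only for the class that allows loops of size four.

## References

[1] D. Deka, H. Doddi, S. Misra and M. Salapaka, "Tractable learning in under-excited power grids," arXiv:2005.01818, 2020.

[2] D. Deka, S. Backhaus and M. Chertkov, "Learning topology of the power distribution grid with and without missing data," arXiv:1603.01650, 2016.

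[3] S. Bolognani, N. Bof, D. Michelotti, R. Muraro and L. Schenato, "Identification of power distribution network topology via voltage correlation analysis," *IEEE Conference on Decision and Control*, 2013.

[4] D. Deka, S. Talukdar, M. Chertkov and M. Salapaka, "Graphical models in meshed distribution grids: Topology estimation, change detection and limitations," arXiv:1905.06550, 2019.

[5] D. Deka, V. Kekatos and G. Cavraro, "Learning distribution grid topologies: A tutorial," arXiv:2206.10837, 2022.

[6] A. Rayas, R. Anguluri and G. Dasarathy, "Learning the structure of large networked systems obeying conservation laws," arXiv:2206.07083, 2022.

[7] A. Katiyar, J. Hoffmann and C. Caramanis, "Robust estimation of tree structured Gaussian graphical models," *International Conference on Machine Learning*, 2019.

[8] E. Candès and T. Tao, "The Dantzig selector: Statistical estimation when $p$ is much larger than $n$," *Annals of Statistics*, 2007.

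[9] M. Rosenbaum and A. B. Tsybakov, "Sparse recovery under matrix uncertainty," *Annals of Statistics*, 2010.

[10] S. Misra, M. Vuffray and A. Y. Lokhov, "Information theoretic optimal learning of Gaussian graphical models," *Conference on Learning Theory*, 2020.

[11] G. T. Toussaint, "The relative neighbourhood graph of a finite planar set," *Pattern Recognition*, 1980.

[12] W. T. Tutte, "How to draw a graph," *Proceedings of the London Mathematical Society*, 1963.

[13] N. Rin, I. Shames, I. R. Petersen and E. L. Ratnam, "Electric grid topology and admittance estimation: Quantifying phasor-based measurement requirements," arXiv:2410.17553, 2024.

[14] P. Erdős and H. Sachs, "Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl," *Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg*, 1963.

## Appendix

### A. Proof of Lemma 3

**Coordinates for the covariance.** Let $\mathcal S=\{1,2\}$. Let $\beta$ be the vector of susceptances of the template lines that meet $\mathcal W$. Write $b=\beta_{01}$, and add a line $(12)$ of susceptance $t$. Keep any other line fixed.

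Give $\mathcal S$ the injection covariance $D=\mathrm{diag}(d_1,d_2)$. Give $\mathcal W$ the injection covariance $\delta\Delta$, with $\Delta$ diagonal. In the order $\mathcal S,\mathcal W$, write

$$
H=\begin{bmatrix}C&-B^T\\-B&A\end{bmatrix},\qquad
\Sigma=H^{-1}\begin{bmatrix}D&0\\0&\delta\Delta\end{bmatrix}H^{-1}.
$$

The blocks $A$ and $B$ depend only on $\beta$. Put

$$
\Lambda=C-B^TA^{-1}B,\qquad M=A\Delta^{-1}A+\delta BD^{-1}B^T .
$$

For a symmetric matrix $Z$ on $\mathcal W$, define

$$
f_1=M^{-1}\big(A\Delta^{-1}B+\delta BD^{-1}C\big),\qquad
f_2=\Sigma_{\mathcal S\mathcal S},\qquad
f_3=M^{-1}+Z .
$$

For $\delta>0$, direct multiplication gives

$$
(\Sigma^{-1})_{\mathcal W\mathcal W}=M/\delta,\qquad
(\Sigma^{-1})_{\mathcal W\mathcal S}=-Mf_1/\delta .
$$

By block inversion, $f_1=\Sigma_{\mathcal W\mathcal S}\Sigma_{\mathcal S\mathcal S}^{-1}$, and the Schur complement of $\Sigma_{\mathcal S\mathcal S}$ in $\Sigma$ is $\delta M^{-1}$. Thus $f=(f_1,f_2,f_3)$ and $\delta$ determine

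$$
\Sigma+\delta\begin{bmatrix}0&0\\0&Z\end{bmatrix}
=\begin{bmatrix}f_2&f_2f_1^T\\f_1f_2&f_1f_2f_1^T+\delta f_3\end{bmatrix}. \tag{14}
$$

The base point consists of the template susceptances, with $D=I$, $\Delta=I$ and $Z=0$. Near this point and $t=\delta=0$, the map $f$ is smooth. At $\delta=0$ it reduces to

$$
f_1=A^{-1}B,\qquad f_2=\Lambda^{-1}D\Lambda^{-1},\qquad f_3=A^{-1}\Delta A^{-1}+Z. \tag{15}
$$

**The Jacobian.** We examine the three maps in (15) at the base point, with $t=0$.

*First block.* The map $f_1$ depends only on $\beta$, and its rows are the positions $q_w$. Differentiating (11) gives

$$
(A_0\dot f_1)_w=-\sum_v\dot\beta_{wv}(q_w-q_v).
$$

Suppose $(m_w)_{w\in\mathcal W}$ is orthogonal to the right side for every $\dot\beta$. Extend it by zero to nodes $0,1,2$. Then

$$
\sum_{(vw)}\dot\beta_{vw}\,(m_w-m_v)\cdot(q_w-q_v)=0\qquad\forall\dot\beta .
$$

So $m$ solves (12), and rigidity gives $m=0$. Hence $\dot\beta\mapsto\dot f_1$ is onto. Restrict $\beta$ to an affine subspace through the base point on which this derivative is bijective.

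*Second block.* With $\beta$ fixed, varying $(b,d_1,d_2)$ gives

$$
\Lambda\dot f_2\Lambda=\dot D-\dot b\,\big(e_1e_1^T\Lambda^{-1}+\Lambda^{-1}e_1e_1^T\big).
$$

The off-diagonal entry is $-\dot b\,(\Lambda^{-1})_{12}$. Now $(\Lambda^{-1})_{12}=(H^{-1})_{12}>0$, because $1$ and $2$ lie in the same irreducible block of the non-singular M-matrix $H$. So $\dot f_2=0$ forces $\dot b=0$, and then $\dot D=0$. This derivative is a bijection onto the symmetric $2\times2$ matrices. Also, $f_2$ in (15) does not depend on $(\Delta,Z)$.

*Third block.* With $\beta$ fixed, $f_3$ is linear in $(\Delta,Z)$. Restrict $(\Delta,Z)$ to an affine subspace through $(I,0)$ that is mapped bijectively onto the symmetric matrices. In general, fix $\Delta=I$ and let $Z$ be arbitrary. Under (13), choose the subspace so that both $\Delta$ and $Z$ are diagonal.

Let $x=(\beta;\ b,d_1,d_2;\ \Delta,Z)$ denote the restricted parameters, with base value $x_0$. The Jacobian of $f$ in $x$ at $(x_0,0,0)$ is block triangular, with invertible diagonal blocks.

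**Cancellation.** By the implicit function theorem, on a box $|t|\le t_0$, $|\delta|\le\delta_0\le1$ there is a smooth, locally unique solution $x(t,\delta)$ of

$$
f\big(x(t,\delta),t,\delta\big)=f(x_0,0,\delta),\qquad x(0,0)=x_0. \tag{16}
$$

We claim that $Z(t,\delta)$ vanishes on both axes, after shrinking the box if necessary.

- At $t=0$, uniqueness gives $x(0,\delta)=x_0$.
- At $\delta=0$, the equation for $f_1$ says that $A^{-1}B$ has its base value. This map is locally injective on the chosen subspace, so $\beta$ has its base value. The equation for $f_3$ then forces $(\Delta,Z)=(I,0)$.

Integrating the mixed partial derivative $\partial_t\partial_\delta Z$ gives

$$
\|Z(t,\delta)\|\le C_0|t\delta|
$$

for a constant $C_0>0$.

For $t,\delta>0$, let $\Sigma$ be the covariance of the grid with parameters $(x_0,0,\delta)$. Let $\Sigma'$ be that of the grid with parameters $(x(t,\delta),t,\delta)$. By (14) and (16),

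$$
\Sigma-\Sigma'=\delta\begin{bmatrix}0&0\\0&Z(t,\delta)\end{bmatrix},\qquad
\|\Sigma-\Sigma'\|\le C_0\,t\,\delta^2. \tag{17}
$$

Under (13), this difference is diagonal.

**Choice of parameters.** Shrink the box so that, throughout it, the diagonal entries of $D$ and $\Delta$ lie in $[1/2,2]$, and every template line has susceptance at least $t_0$. Let $\bar h$ bound the weighted degrees of all these grids, and also those of the template with a line $(12)$ of susceptance $t_0$ added.

Set $s_0=\bar h/t_0$ and $\kappa_0=4/\delta_0$. For $s\ge s_0$, take $t=\bar h/s\le t_0$. Every line then has susceptance at least $t$, so $s_{id}\le s$.

Suppose $\kappa\ge\kappa_0$, and take $\delta=4/\kappa$. All injection variances lie in $[\delta/2,2]$, so their ratio is at most $\kappa$. Since $\|H\|\le2\bar h$, both grids have $\sigma\ge\delta/(8\bar h^2)$. By (17), they are confusable at

$$
\frac{1}{8C_0\bar h^2\,t\,\delta}=\frac{\kappa s}{32\,C_0\,\bar h^3}.
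$$

Suppose instead that $1\le\kappa<\kappa_0$. Take the template with all variances equal to one, with and without a line $(12)$ of susceptance $t$. The covariance $H^{-2}$ is smooth in $t\in[0,t_0]$, so the two covariances differ by at most $C_1t$ for a constant $C_1>0$. Both grids have $\sigma\ge1/(4\bar h^2)$. They are confusable at $s/(4C_1\bar h^3)$, which is at least $\kappa s/(4C_1\bar h^3\kappa_0)$.

Taking the smaller of the two constants completes the proof. ∎

### B. Proof of Lemma 4

**The graph.** We add lines between distant nodes, in the manner of [14]. Let $n=3\cdot7^g$. Start with the two paths

$$
0,x_1,\dots,x_n,1\qquad\text{and}\qquad 0,y_1,\dots,y_n,2,
$$

together with the lines $(01)$ and $(12)$. This graph has no loop shorter than $n+2$. Call $X=\{1,x_1,\dots,x_n\}$ and $Y=\{2,y_1,\dots,y_n\}$ the two *sides*. Initially only nodes $1$ and $2$ are *attached*.

We attach the other $2n$ nodes one at a time, alternating between the sides. A node is attached by a new *cross line* to an attached node of the other side. We require that this other node have at most three cross lines so far, and that the two ends be at distance at least $g$ in the current graph. These rules keep all degrees at most seven and create no loop shorter than $g$.

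Such a step is always possible. Suppose that $k<n$ nodes have been attached so far on the side being extended, not counting $1$ or $2$. The other side has at least $k+1$ attached nodes. There are at most $2k+1$ cross lines, and each has exactly one end on that side. So the number of its attached nodes with at most three cross lines is at least

$$
k+1-\frac{2k+1}{4}>\frac k2 .
$$

There are also $n-k$ unattached nodes on the side being extended. Both of these sets are non-empty, and one of them has at least $n/3=7^g$ elements. Pick any node in the other set. Fewer than $7^g$ nodes lie at distance less than $g$ from it, so it has an admissible partner.

Now delete $(12)$. Give the cross lines susceptance $\varepsilon>0$ and all other lines susceptance $1$. The result is a template, since any cross line yields a path from $1$ to $2$ that avoids $0$.

**Rigidity.** First consider the positions at $\varepsilon=0$, keeping the cross lines in the system (12). These positions are

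$$
q_{x_k}=\Big(\frac{k}{n+1},\,0\Big),\qquad q_{y_k}=\Big(0,\,\frac{k}{n+1}\Big).
$$

Let $m$ solve (12). The lines of the two paths force $m_x=(0,a_x)$ for $x\in X$ and $m_y=(a_y,0)$ for $y\in Y$, for some scalars $a_v$.

Consider a cross line $(xy)$, with $q_x=(\xi,0)$ and $q_y=(0,\eta)$, where $\xi,\eta>0$. It imposes $\eta a_x+\xi a_y=0$. So $a_x=0$ if and only if $a_y=0$. Since $a_1=a_2=0$, induction on the order of attachment gives $m=0$.

Thus the linear system (12) has full column rank at $\varepsilon=0$. The positions depend continuously on $\varepsilon$ near zero, because the Laplacian block on $\mathcal W$ is invertible at $\varepsilon=0$. Full column rank is an open condition, so the template is rigid for all sufficiently small $\varepsilon>0$. ∎
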